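# Network Non-Neutrality with Close-Substitute ISPs: How the Leverage of a Monopoly Content Provider Can Reverse the Competitive Bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask who wins when every ISP may charge a per-subscriber fee to a monopoly content provider (CP), and the CP may answer with a different subscription fee at each ISP. In our market, each end-user joins one ISP and then learns her value for the content. This value has an arbitrary bounded, nonnegative distribution with mean $\mu$, and both kinds of fees may be negative.

For two Hotelling ISPs with transport cost $t$, and under a tie-breaking rule for the CP, every pure or mixed equilibrium has welfare within $8t$ of the first best and gives the CP at least $\mu-12t$. Thus, as $t\to0$, the monopoly distortion disappears and the CP collects at least the whole value of her content. If ISPs may charge the CP but may not pay her, welfare, the CP and the end-users each lose at most $12t$ relative to neutrality. When large enough payments are allowed, efficiency and full extraction also hold in the limit for any fixed number of logit ISPs, with no tie-breaking rule.

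## 1. Introduction

A net-neutrality rule forbids an Internet Service Provider (ISP) to charge a Content Provider (CP) for reaching its customers. A central question in the debate is whether competition among ISPs makes such a rule unnecessary. The standard answer is negative. An end-user has only one ISP, so each ISP is a monopolist over access to its own customers, however hard it must compete to win them. This is the *competitive bottleneck* of Armstrong [2].

The bottleneck is developed in [3, 4] and, more recently, by Teh and Wright [5]. In the leading models of this literature, sellers are too small to move users between platforms. Gans [6] allows direct payments from users to CPs and also argues that ISP competition may not replace regulation; see also [7]. Content that can move users is studied in [9, 10], with a focus on exclusive contracts.

Lotfi, Kesidis and Sarkar [1] observed that a large CP has another instrument, which they call *leverage*: she can charge the users of different ISPs different subscription fees. They solved a market with one non-neutral ISP, one particular distribution of values, and a CP who must serve everybody. There the non-neutral ISP wins, with three quarters of the market. They asked what happens when the CP need not serve everybody. In their later work [8], the CP influences the market through quality.

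In this paper, we study leverage when all ISPs may be non-neutral, the demand curve is arbitrary, and the CP chooses whom to serve. As in [1], every user joins an ISP and prices may be negative. Unlike in [1], users learn their value for the content after joining. For the Hotelling duopoly, under the tie-breaking rule of Section 2, we prove the following as $t\to0$.

- With unrestricted fees, every equilibrium becomes efficient, and the CP earns at least what perfect price discrimination would give her. The errors are at most $8t$ and $12t$, whatever the demand curve (Theorem 2).
- She can earn much more. If values have no atom at zero, we find her guaranteed limit payoff in closed form. For values uniform on $[0,1]$ it is twice the value of the content (Theorem 3).
- If ISPs may not pay the CP, the losses relative to neutrality vanish (Theorem 2).

Theorem 4 extends the first conclusion, at a slower rate, to any fixed number of logit ISPs.

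The efficiency result resembles that of Bernheim and Whinston [11] for common agency. Their principals use unrestricted payment schedules, and their result concerns truthful equilibria. Here each ISP has one linear fee, and the bounds cover all equilibria of the fee game.

The model is in Section 2, and Section 3 solves it backward. Section 4 discusses the results and their limits. Proofs are in the Appendix.

## 2. Market Model

#### The ISPs

ISP $j\in\{1,2\}$ has cost $c$ per connection and charges its users a connection fee $p_j\in\mathbb R$. It charges the CP a fee $s_j$ for each of its users who subscribes. A negative $s_j$ is a payment to the CP.

Fees lie in $[s_0,b]$, where $b$ is any upper bound on the value of the content and $s_0\le0$ is a floor. The floor $s_0=0$ forbids payments to the CP. We write $s_0=-\infty$ when there is no floor.

#### The CP

There is one CP, called G, who has zero marginal cost. She sets a subscription fee $q_j\in\mathbb R$ for the users of ISP $j$.

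#### The End-Users

A unit mass of users is uniform on $[0,1]$, and the ISPs are at the endpoints. A user values the connection at $v$ minus $t>0$ times her distance to her ISP. After joining, she draws a value $w\in[0,b]$ for the content, independently of her location. The distribution of $w$ is arbitrary, and $\mu=\mathbb Ew$.

An *offer* is a pair $o=(q,d)$ with $\Pr(w>q)\le d\le\Pr(w\ge q)$, where $d$ is the fraction of users who subscribe. Thus G decides how many indifferent users subscribe. Per user of an ISP with fee $s$, define

$$W(o)=\mathbb E(w-q)^++qd,\qquad r(o,s)=(q-s)d,\qquad A(o,s)=W(o)-r(o,s).$$

The *surplus* $W\in[0,\mu]$ is the total value of the top fraction $d$ of users. The *margin* $r$ is G's part of it. The *level* $A$ is the part left to the ISP and its users together. We write $W_j,r_j,A_j$ for these quantities at ISP $j$.

A *monopoly offer* for $s$ is an offer that maximizes $r(\cdot,s)$. The functions in Table 1 depend only on the distribution of $w$.

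| Symbol | Description |
|---|---|
| $\Pi(s)$ | monopoly margin, $\max_o r(o,s)$ |
| $\omega(s)$ | least surplus of a monopoly offer for $s$ |
| $\alpha(s)$ | lowest level to which G can push an ISP, $\min_o A(o,s)$ |
| $\Psi(s)$ | $\Pi(s)+\alpha(s)$ |

*Table 1: Important symbols.*

Lemma 1 shows that $\Psi(0)=\Pi(0)$, and that $\omega(s)$ and $\Psi(s)$ tend to $\mu$ as $s\to-\infty$. We set $\omega(-\infty)=\Psi(-\infty)=\mu$.

#### Payoffs

If ISP $j$ has market share $n_j$, the payoffs are

$$\pi_j=(p_j-c+s_jd_j)n_j,\qquad \pi_G=\sum_j n_jr_j .$$

We measure welfare $\mathcal W$ and the users' gain $U$ relative to the equilibrium of a market without the content:

$$\mathcal W=n_1W_1+n_2W_2-t\left(n_1-\tfrac12\right)^2,\qquad U=\mathcal W-\pi_G-(\pi_1+\pi_2-t).\tag{1}$$

The first best is $\mathcal W=\mu$. In the *neutral benchmark*, both fees are zero and G makes her least-surplus monopoly offer at both ISPs. This gives $\mathcal W=\omega(0)$, $\pi_G=\Pi(0)$ and $U=\omega(0)-\Pi(0)$.

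#### Assumptions about the Market

As in [1], every user joins an ISP. We do not require G to cover the market.

Once G has driven all users away from one ISP, her offer there no longer affects her payoff. Our *tie-breaking rule* is that she handicaps this ISP no more than is needed to empty it. The rule costs her nothing, and it is not used in Theorem 4.

#### Timing

The order of moves is that of [1].

1. The ISPs simultaneously set $s_1,s_2$.
2. G makes an offer at each ISP.
3. The ISPs simultaneously set $p_1,p_2$.
4. Users join an ISP, learn $w$, and decide whether to subscribe.

An *equilibrium* is a sub-game perfect equilibrium with pure connection fees in which G obeys the tie-breaking rule. Randomization is allowed in Stages 1 and 2.

## 3. The Sub-Game Perfect Equilibrium

#### Stage 4: End-users decide

A user of ISP $j$ expects $\mathbb E(w-q_j)^+-p_j=A_j-(p_j+s_jd_j)$, in addition to her value for the connection. So ISP $j$ competes like a firm of quality $A_j$ that charges $p_j+s_jd_j$. This is the familiar device of competition in utilities [12].

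#### Stage 3: ISPs set the connection fees

Let $k$ be the rival of $j$. If $|A_1-A_2|\le3t$, the Hotelling equilibrium is

$$p_j=c-s_jd_j+2tn_j,\qquad n_j=\frac12+\frac{A_j-A_k}{6t},\qquad \pi_j=2tn_j^2.\tag{2}$$

If the gap is larger, the ISP with the higher level has all the users. The tie-breaking rule says that G chooses $|A_1-A_2|\le3t$, so (2) always applies to her reply.

#### Stage 2: G sets the subscription fees

G's problem need not be concave, and it may have many solutions. The following bounds hold for all of them.

**Theorem 1.** *Let $s_1\ge s_2$. Every optimal reply of G satisfies*

$$\mathcal W\ge\omega(s_2)-2t,\qquad \pi_G\ge\max\{\Pi(s_1),\ \Psi(s_2)-3t\}.\tag{3}$$

*If $s_1>s_2$, then $n_2\ge\frac14$, and either $n_2=1$ or*

$$\omega(s_2)-\omega(s_1)\le(12n_2-3)t\quad\text{and}\quad\Psi(s_2)-\Psi(s_1)\le(6n_2+3)t.\tag{4}$$

In particular, if either difference in (4) is at least $9t$, the cheaper ISP takes the whole market. Applying the theorem when one ISP is held neutral, as in [1], gives the following.

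**Corollary 1.** *Against a neutral rival, an ISP that charges a positive fee has share at most $3/4$ and payoff at most $9t/8$. If $\mu-\Pi(0)>9t$, a sufficiently negative fee gives it the whole market and payoff $2t$.*

#### Stage 1: ISPs set the per-subscriber fees

Our main result is the following.

**Theorem 2.** *In the market of Section 2, for every distribution of $w$ and every $t>0$, the following hold with probability one in every equilibrium.*

*(a) If there is no floor, then*

$$\mathcal W\ge\mu-8t,\qquad\pi_G\ge\mu-12t,\qquad U\le12t .$$

*If also $\mu-\Pi(0)>12t$, both ISPs set negative fees.*

*(b) If the floor is finite, then $\mathcal W\ge\omega(s_0)-11t$ and $\pi_G\ge\Psi(s_0)-12t$. For $s_0=0$, the quantities $\mathcal W$, $\pi_G$ and $U$ fall short of the neutral benchmark by at most $11t$, $12t$ and $12t$, respectively.*

We next address existence and the limit of G's payoff. Let $w_0$ be the least point of the support of $w$, and define

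$$R=w_0+\sup_{q>w_0}\frac{\mathbb E[\min\{w,q\}-w_0]}{\Pr(w<q)}\in[\mu,\infty].$$

**Theorem 3.** *An equilibrium exists for every finite floor. If there is no floor and $\Pr(w=0)=0$, then:*

*(a) For every $R'<R$ and all sufficiently small $t$, every equilibrium has $\pi_G\ge R'$ with probability one.*

*(b) If $R<\infty$, then for every $t$ there is an equilibrium with $\pi_G\le R+3t$.*

Finally, consider $N\ge2$ ISPs with logit demand. The transport cost to ISP $j$ is replaced by a taste $t\varepsilon_j$, where the $\varepsilon_j$ are independent standard Gumbel variables. G may break ties in any way.

**Theorem 4.** *For each $N$ there is a constant $C_N$ with the following property. In the logit market, take any distribution of $w$ and any $t>0$. Suppose that $\Psi(s_0)\ge\mu-t$, which holds if the floor is low enough or absent. Then, with probability one in every equilibrium,*

$$\sum_jn_jW_j\ge\mu-C_N\sqrt{\mu t},\qquad\pi_G\ge\mu-C_N\sqrt{\mu t}.$$

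*An equilibrium exists for every finite floor.*

The only other welfare loss in the logit market comes from users who do not join their favorite ISP. It is at most $t\log N$.

## 4. Discussion

A lower fee helps an ISP because G then wants users to join it, and she uses her subscription fees to send them there. The ISPs therefore bid for her favor. Their payments push the subscription fee down to a level at which nearly all of the content's value is realized. They recover the payments through connection fees, which act as the fixed part of a two-part tariff collected on G's behalf.

Leverage is essential for this. Suppose that G ignored her effect on market shares, as a small CP would, and always made a monopoly offer. Each ISP would then maximize its own level, whatever $t$ is. For $w$ uniform on $[0,1]$ that level is $(1-s)^2/8+s(1-s)/2$, so the fee is $1/3$. Table 2 compares the regimes in this example, where $R=1$.

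| Regime | $\mathcal W$ | $\pi_G$ | $U$ |
|---|---|---|---|
| Non-neutral, no leverage | $5/18$ | $1/9$ | $1/6$ |
| Neutral | $3/8$ | $1/4$ | $1/8$ |
| Leverage, $s_0=0$, $t\to0$ | $\ge3/8$ | $1/4$ | $\ge1/8$ |
| Leverage, no floor, $t\to0$ | $1/2$ | $\ge1$ | $\le-1/2$ |

*Table 2: Values uniform on $[0,1]$.*

In the last row, users would be better off if the content did not exist. An ISP that pays G can be pushed to a negative level, so G need not leave its rival's users any surplus. An ISP that stops paying loses its users to rebates at the rival. Edelman and Wright [14] find a similar harm to users from a different cause, namely price coherence imposed by an intermediary.

The two halves of a neutrality rule thus play different roles when $t$ is small. If payments to G are banned, also banning charges adds little protection. The ban on payments has a large effect: it preserves the users' surplus, at the cost of the monopoly deadweight loss.

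The bounds $3/4$ and $9t/8$ in Corollary 1 are exactly the equilibrium values found in [1]. Values in that model span an interval of length $t/2$, so little surplus is left for a payment to unlock.

Our conclusions depend on the model. The proofs use negative subscription fees, and an option to go without Internet access would limit what G can extract. With no floor, we prove existence only under the conditions of Theorem 3(b). The constants have not been optimized.

One direction for future work is a market where users know widely dispersed values before they choose an ISP, so that blocking content differentiates the ISPs. Another is a market with several large CPs.

## Appendix

### A. Proof of Theorem 1

We first establish three lemmas. The first two hold in both the Hotelling and the logit market. In both, shares depend only on differences of levels, and raising one level weakly lowers every other share.

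**Lemma 1.**

*(i) For every offer $o$, fee $s$ and $z\ge0$, some offer $o'$ has $A(o',s)=A(o,s)+z$ and $W(o')\ge W(o)$. Hence $r(o',s)\ge r(o,s)-z$. We call this raising $o$ by $z$.*

*(ii) A cheaper ISP can be given the level of any offer at a dearer ISP, with at least the same margin. Hence $\pi_G\ge\Pi(\max_js_j)\ge0$ at an optimal reply.*

*(iii) $\Pi$ and $\omega$ are nonincreasing, $\alpha\le0$ is nondecreasing, and $\Psi$ is continuous. Moreover $\Psi\le\min\{\Pi,\omega\}$, $\Psi(0)=\Pi(0)$, and $\Psi(s)\to\mu$ as $s\to-\infty$.*

*Proof.* (i) Offers form a connected monotone curve. Move along it toward lower $q$ and higher $d$. Then $W$ does not fall, while $A$ varies continuously and tends to $+\infty$.

(ii) Lowering the fee by $\delta$ lowers the level of an offer by $\delta d$ and raises its margin by $\delta d$. Now raise the offer by $\delta d$.

(iii) The extrema defining $\Pi$ and $\alpha$ are attained with $q\in[0,b]$. Both functions are monotone and 1-Lipschitz. An offer with $d=0$ gives $\alpha\le0$, and $A(o,0)\ge0$ gives $\alpha(0)=0$.

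If $s'<s$ have monopoly offers with fractions $d'$ and $d$, adding the two optimality inequalities gives $(s-s')(d'-d)\ge0$. So $\omega$ is nonincreasing. Every monopoly offer $m$ has $W(m)=\Pi(s)+A(m,s)\ge\Psi(s)$.

Finally, let $o$ attain $\alpha(-\sigma)$, with $\sigma>0$. Comparison with the offer $(0,1)$ gives $(q+\sigma)d\ge\sigma-\mu$, so $d\to1$ as $\sigma\to\infty$. Also $\Psi(-\sigma)\ge r(o,-\sigma)+A(o,-\sigma)=W(o)$, which tends to $\mu$. ∎

By (i), G can raise an emptied ISP to a gap of exactly $3t$ without changing her payoff. So her optimal reply is also optimal among replies that violate the tie-breaking rule, and we may use those as deviations.

**Lemma 2.** *At an optimal reply, an ISP $k$ with the lowest fee and $n_k>0$ has $W_k\ge\omega(s_k)$.*

*Proof.* Let $m$ be a monopoly offer for $s_k$. If $A(m,s_k)\le A_k$, then G could raise $m$ to the level $A_k$ and leave all shares unchanged. Hence $W_k\ge W(m)$.

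Otherwise, write

$$\Pi(s_k)-\pi_G=\sum_in_i\,(\Pi(s_k)-r_i).$$

Every term is nonnegative. Switching to $m$ at ISP $k$ removes the $k$-th term and does not increase the others. So that term was zero, and G's offer at $k$ is a monopoly offer. ∎

**Lemma 3.** *In the Hotelling market with $s_1>s_2$, every optimal reply has $n_2>0$. If also $n_1>0$, then $W_1\le\omega(s_1)$.*

*Proof.* We first show:

$(*)$ If $\pi_G=\Pi(s_1)$, every monopoly offer for $s_1$ has $d=0$.

Suppose that one has $d>0$. Make it at both ISPs, and raise it at ISP 2 until $A_1-A_2=z$ for a small $z>0$. Then $n_2>0$ and $r_2\ge\Pi(s_1)+z$, so G can earn more than $\Pi(s_1)$.

Suppose that $n_2=0$. Then $\pi_G=r_1=\Pi(s_1)$ by Lemma 1(ii). By $(*)$, $A_1=r_1=0$, and so $A_2=-3t$. Raising $A_2$ to $-t$ gives $n_2>0$ and $r_2\ge t$, which is an improvement. Hence $n_2>0$. Since $r_1\le\Pi(s_1)\le\pi_G$, we also have $r_2\ge\Pi(s_1)$.

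Now let $n_1>0$, and let $m$ be a monopoly offer for $s_1$ with $W(m)=\omega(s_1)$. If $A(m,s_1)\ge A_1$, raise G's offer at ISP 1 to that level. Its margin is at most $\Pi(s_1)$, so $W_1\le\Pi(s_1)+A(m,s_1)=\omega(s_1)$.

If $A(m,s_1)<A_1$, switching to $m$ strictly lowers $n_1$ and does not raise $r_2-r_1$. Since $\pi_G=r_2-n_1(r_2-r_1)$, this is an improvement unless $r_1=r_2=\Pi(s_1)$. In that case $(*)$ gives $W_1=0$. ∎

*Proof of Theorem 1.* If $s_1=s_2$, then $\pi_G=\Pi(s_1)$, and every ISP with users has a monopoly offer. This gives (3).

Let $s_1>s_2$. G can put ISP 1 at level $\alpha(s_1)$, and raise a monopoly offer at ISP 2 by $\alpha(s_1)-\alpha(s_2)+3t$. ISP 2 then has all the users. Thus

$$\pi_G\ge\Psi(s_2)-\alpha(s_1)-3t.\tag{5}$$

With Lemma 1, this proves the bound on $\pi_G$. If $n_2=1$, the bound on $\mathcal W$ follows from Lemma 2.

Suppose that $n_2<1$. Raising the offer at ISP 2 by a small $z$ gives G at least $r_1+(n_2+z/6t)(r_2-r_1-z)$. Optimality therefore requires

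$$r_2-r_1\le6tn_2.\tag{6}$$

By (2), $A_2-A_1=(6n_2-3)t$. Adding this to (6) and using Lemmas 1–3,

$$0\le\omega(s_2)-\omega(s_1)\le W_2-W_1\le(12n_2-3)t.$$

This proves $n_2\ge\frac14$ and the first part of (4). By (6), $\pi_G\le\Pi(s_1)+6tn_2$, and with (5) this gives the second part. Finally,

$$\mathcal W\ge W_2-(1-n_2)(12n_2-3)t-\tfrac t4\ge\omega(s_2)-\tfrac{27}{16}t-\tfrac t4\ge\omega(s_2)-2t .\qquad∎$$

### B. Proof of Theorem 2

Fix an equilibrium, and let $\bar s$ be the largest point in the supports of the ISPs' fee distributions. As is usual in mixed pricing games [16], we examine the top of the support.

**Lemma 4.** *Suppose that neither ISP plays $s_0$ with probability one. Then $\Psi(\bar s)\ge\Psi(s_0)-12t$. Also, with probability one, both fees satisfy $\omega(s_j)\ge\omega(s_0)-Kt$, where $K=6$ if there is no floor and $K=9$ otherwise.*

*Proof.* Let $\Phi$ be $\omega$ or $\Psi$, and put $K=12$ for $\Psi$. Write the corresponding part of (4) as

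$$\Phi(s_2)-\Phi(s_1)\le(\beta n_2+\gamma)t .$$

In each case $\beta\le12$ and $\beta+2\gamma\le K$.

Call a fee $s$ *bad* if $\Phi(s)<\Phi(s_0)-(K+\eta)t$. If the claim fails for $\Phi$, we can choose $\eta\in(0,3)$ so that $\bar s$ is bad. If neither ISP has an atom at $\bar s$, we can also ensure that all fees slightly below $\bar s$ are bad. This uses the monotonicity of $\omega$ or the continuity of $\Psi$.

Choose an ISP $j$ and a bad best reply $s$ as follows.

- If both ISPs have an atom at $\bar s$, take $s=\bar s$. Their payoffs sum to at most $2t$, so we can take $j$ with expected payoff at most $t$ at $(\bar s,\bar s)$.
- If only one has an atom at $\bar s$, take that ISP and $s=\bar s$.
- Otherwise, take an ISP whose support contains $\bar s$, and a best reply $s$ close to $\bar s$.

Consider a deviation to $\hat s=s_0$. If there is no floor, take $\hat s$ very negative. In both cases $\Phi(\hat s)-\Phi(s)>(K+\eta)t$. Let $s'$ be the rival's fee, and let $n$ and $\hat n$ be $j$'s shares at $s$ and $\hat s$. Put $\kappa=2t(\eta/12)^2\le t/8$.

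*Case $\hat s<s'<s$.* By Theorem 1, $n\le\frac34$ and $\hat n\ge\frac14$. If $n=0$ or $\hat n=1$, then $\hat n-n\ge\frac14$. Otherwise (4) gives

$$\Phi(s')-\Phi(s)\le(\beta(1-n)+\gamma)t,\qquad\Phi(\hat s)-\Phi(s')\le(\beta\hat n+\gamma)t.$$

Adding these yields $\hat n-n\ge\eta/12$. So the deviation gains at least $\kappa$.

*Case $s'=s$, when both ISPs have an atom at $\bar s$.* Now (4) forces $\hat n>\frac34$. The expected gain is at least $9t/8-t\ge\kappa$.

*Case $s'=s_0$.* The floor is finite, so $K\ge9$ and $n=0$. The deviation loses nothing.

The remaining values of $s'$ have probability as small as we wish, once $s$ is close to $\bar s$ and $\hat s$ is low enough. They cost at most $2t$. Since $\Pr(s'>s_0)>0$, the deviation is strictly profitable, a contradiction. ∎

*Proof of Theorem 2.* If some ISP plays $s_0$ with probability one, the bounds on $\mathcal W$ and $\pi_G$ follow directly from (3). Otherwise they follow from Lemma 4 and (3), because $\pi_G\ge\Pi(\bar s)\ge\Psi(\bar s)$.

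In (a), $\Pi(\bar s)\ge\mu-12t>\Pi(0)$ implies $\bar s<0$. The bounds on $U$ follow from (1) and $t\le\pi_1+\pi_2\le2t$, using $\mathcal W\le\mu$ in (a) and $\pi_G\le\Pi(0)$ in (b). ∎

### C. Proof of Theorem 3

We use the theorem of Simon and Zame [15]. Let the strategy sets be compact metric spaces. Let $Q$ be a bounded upper hemicontinuous correspondence from strategy profiles to payoff vectors, with nonempty compact convex values. Then some measurable selection of $Q$ defines a game that has a mixed Nash equilibrium.

*Existence with a finite floor.* In a reply with $\pi_G\ge0$, some level is at most $\mu$. Under the tie-breaking rule both levels are then at most $\mu+3t$, so we may restrict $q_j$ to $[s_0-3t,b]$. By the maximum theorem, G's optimal replies that obey the rule form a nonempty correspondence with compact graph.

Let $Q$ be the convex hull of the ISP payoffs that these replies induce. By Carathéodory's theorem and measurable selection, every measurable selection of $Q$ is induced by a measurable randomization over optimal replies. The cited theorem gives an equilibrium.

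*Part (a).* Let $o^*=(w_0,1)$ and $s^*=w_0-R$. We claim that $\Psi(s)=\mu$ exactly when $s\le s^*$.

If $\Psi(s)=\mu$, a monopoly offer $m$ satisfies

$$\mu=\Pi(s)+\alpha(s)\le\Pi(s)+A(m,s)=W(m)\le\mu.$$

Since $\Pr(w=0)=0$, this forces $m=o^*$, and $o^*$ attains $\alpha(s)$. Conversely, if $o^*$ attains $\alpha(s)$, then $\Psi(s)\ge W(o^*)=\mu$. Finally, $o^*$ attains $\alpha(s)$ exactly when

$$-s(1-d)\ge\mathbb E[\min\{w,q\}-w_0]\quad\text{for every offer }(q,d).$$

This is equivalent to $s\le s^*$, which proves the claim.

Take $0\le R'<R$. By continuity, $\Psi$ is bounded away from $\mu$ on $[w_0-R',b]$. For small $t$, Lemma 4 therefore gives $\bar s<w_0-R'$. Hence $\pi_G\ge\Pi(\bar s)\ge w_0-\bar s>R'$.

*Part (b).* For $s\le s^*$, we have $\Pi(s)=w_0-s$ and $\alpha(s)=\mu-w_0+s$, and every level at or above $\alpha(s)$ is available with surplus $\mu$. Take an equilibrium with floor $s_c=s^*-3t$. It has $\pi_G\le\Pi(s_c)=R+3t$. We extend G's strategy so that no fee $s<s_c$ is better for ISP $j$ than $s_c$. Let $s'\ge s_c$ be the fee of its rival $k$.

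If $s'\ge s^*$, the tie-breaking rule gives $A_j\ge\alpha(s^*)-3t=\alpha(s_c)$. All such levels are available with surplus $\mu$ under both $s$ and $s_c$. So the same shares are optimal for G, and we let her choose them as she does at $(s_c,s')$.

If $s'<s^*$, put $\delta=s'-s$ and $y=A_k-A_j$. For a given $y\in[-3t,3t]$, G's best payoff is

$$\mu-\alpha(s')-(y-\delta)^++y\left(\frac12-\frac y{6t}\right).$$

This formula also holds for $s=s_c$. Its unique maximizer is $y=\min\{\delta,3t/2\}$. So $j$'s share $\frac12-\frac{y}{6t}$ does not rise when $s$ falls below $s_c$.

At all other fee profiles, let G make any optimal reply. ∎

### D. Proof of Theorem 4

Scale money so that $t=1$. The bounds are trivial for $\mu\le1$, so let $\mu\ge1$.

The pricing stage has the standard aggregative form; see [13]. Its unique pure equilibrium has markups $1/(1-n_j)$. So, for some number $\xi$,

$$A_j=\xi+g(n_j),\qquad g(n)=\log n+\frac1{1-n},\qquad\pi_j=\varphi(n_j):=\frac{n_j}{1-n_j}.$$

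Let $H=1+\log N$. If ISP $j$ has the highest level $A_{\max}$, these formulas give

$$\sum_in_i(A_{\max}-A_i)\le1+\sum_{i\ne j}n_i\log\frac1{n_i}\le H.\tag{7}$$

Hence $\pi_G\ge0$ implies $A_{\max}\le\mu+H$. Existence with a finite floor now follows as in Appendix C.

Define $B(s,a)=\max\{r(o,s):A(o,s)\ge a\}$.

**Lemma 5.** *Let $a=\max_l\alpha(s_l)$. At an optimal reply, for all $k\ne i$,*

$$W_k-W_i\le\log\frac{n_k}{n_i}+\frac1{(1-n_k)^2}+\frac1{n_i}\le\frac3{n_i^2},\tag{8}$$

$$B(s_k,a)-B(s_i,a)\le\frac3{n_i^2}+(1+2H)\sqrt\mu.\tag{9}$$

*Proof.* Put $\lambda_l=1/g'(n_l)$ and $\bar r=\sum_l\lambda_lr_l/\sum_l\lambda_l$. Then

$$\frac{\partial n_i}{\partial A_l}=\lambda_i\Big(\mathbf 1_{i=l}-\frac{\lambda_l}{\sum_h\lambda_h}\Big).$$

Raising the offer at $l$ is not profitable, so $\lambda_l(r_l-\bar r)\le n_l$ for every $l$. The left sides sum to zero, so also $\lambda_i(\bar r-r_i)\le1-n_i$. Therefore

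$$r_k-r_i\le n_kg'(n_k)+(1-n_i)g'(n_i).$$

Adding $g(n_k)-g(n_i)$ gives the first inequality in (8). The second uses $1-n_k\ge n_i$.

By (7) and (8), $\pi_G\le W_i+3/n_i^2-A_{\max}+H$. Raising the offer at $i$ to the level $A_{\max}\ge a$ shows that $W_i-A_{\max}\le B(s_i,a)$.

For a lower bound, give $k$ a level of at least $a+\sqrt\mu$ and a margin of at least $B(s_k,a)-\sqrt\mu$. Put every other ISP at level $a$, where its margin is at least $-a$. By (7), these ISPs have total share at most $H/\sqrt\mu$. Since $0\le B(s_k,a)+a\le\mu$, we get $\pi_G\ge B(s_k,a)-(1+H)\sqrt\mu$. The two bounds give (9). ∎

**Lemma 6.** *There is $\nu>0$, depending only on $N$, such that at every optimal reply:*

*(i) an ISP $k$ with the lowest fee and $\Psi(s_k)\ge\mu-1$ has $n_k\ge\nu$;*

*(ii) unless all fees are equal, an ISP $j$ with the highest fee has $n_j\le1-\nu$.*

*Proof.* (i) By Lemma 2, $W_k\ge\mu-1$. If $n_k\le\frac12$, some rival has $n_i\ge1/(2N)$. Then (8) gives $-1\le\log(2Nn_k)+4+2N$.

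(ii) Suppose that $n_j=1-\epsilon$, with $\epsilon$ small in terms of $N$. By (8), $W_i<W_j$ for every $i\ne j$.

Let $k$ have the lowest fee, and put $D=(s_j-s_k)d_j$. By Lemma 2, $\omega(s_k)<W_j$, so some monopoly offer for $s_k$ has $d<d_j$. Hence $D>0$ and $\Pi(s_k)\le\Pi(s_j)+D$.

Let $P=\sum_in_i(r_i-r_j)^+$. Since $r_i-r_j\le A_j-A_i$, (7) gives $P\le1+o(1)$ as $\epsilon\to0$. Also $\Pi(s_j)\le\pi_G\le r_j+P$, so $r_i-r_j\le\Pi(s_k)-r_j\le D+P$. Thus $P\le\epsilon D/(1-\epsilon)$.

Put $z=\min\{D,11\}$. Give ISP $k$ the offer of ISP $j$, raised to the level $A_j-z$. Its margin is at least $r_j+z$. For small $\epsilon$ this raises $k$'s level, so all other shares fall. In particular, the negative terms of $\sum_in_i(r_i-r_j)$ do not grow in size.

Since $g(0.9)-g(0.1)>11$, the new share of $k$ is at least $0.1-\epsilon$. Optimality therefore requires $P\ge(0.1-\epsilon)z$. This contradicts the first bound on $P$ if $z=11$, and the second if $z=D$. ∎

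*Proof of Theorem 4.* Let $\bar s$ be the top of the supports. We show that $\Psi(\bar s)\ge\mu-K\sqrt\mu$ for a large $K$ that depends only on $N$. Suppose not.

*Step 1: comparison with a low fee.* Let ISP $j$ use a fee $s$ with $\Psi(s)<\mu-K\sqrt\mu$. Fix rival fees that are all at most $s$, and let $s_k$ be the lowest of them. Let $\hat s=s_0$. If there is no floor, let $\hat s\le s_k$ be any fee with $\Psi(\hat s)\ge\mu-1$.

Put $a=\alpha(s)$ and $a'=\max_{i\ne j}\alpha(s_i)\le a$. Lemma 1 gives

$$B(s,a)=\Pi(s),\qquad B(\hat s,a')\ge\Psi(\hat s)-a',\qquad B(s_i,a')\le B(s_k,a)+a-a'\quad(i\ne j).$$

Therefore

$$\big[B(s_k,a)-B(s,a)\big]+\big[B(\hat s,a')-\max_{i\ne j}B(s_i,a')\big]\ge\mu-1-\Psi(s)>(K-1)\sqrt\mu .$$

Apply (9) to the larger bracket. Given $\epsilon>0$, for large $K$ either $j$'s share at $s$ is at most $\epsilon$, or its share at $\hat s$ is at least $1-\epsilon$.

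Take $\epsilon$ small in terms of $\nu$. By Lemma 6, $\hat s$ earns at least four times as much as $s$, unless all rival fees equal $s$. In that case the first bracket is zero, and $\hat s$ earns at least $\varphi(1-\epsilon)\ge6$.

Let $u_j$ be $j$'s equilibrium payoff, and let $\theta$ be the probability that all rival fees equal $s$. Let $Y$ be the part of $j$'s expected payoff at $s$ that comes from the other profiles with all rival fees at most $s$. It is finite by Lemma 6(ii). The deviation to $\hat s$ gives

$$u_j\ge4Y+6\theta,\qquad u_j\ge\varphi(\nu)>0.\tag{10}$$

If there is no floor, (10) follows by letting $\hat s\to-\infty$ and using Fatou's lemma.

*Step 2: some ISP has no atom at $\bar s$.* If another ISP $j$ has an atom there, take $s=\bar s$. Then $u_j=Y$, which contradicts (10).

If no ISP has an atom there, take best replies $s\uparrow\bar s$ of some ISP $j$. The probability that some rival fee is at least $s$ tends to zero. On that event $j$'s payoff stays bounded, since $A_j\le\mu+H$ and that rival's level is at least $\alpha(s)$. So $u_j=Y+o(1)$, which again contradicts (10).

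*Step 3: all ISPs have an atom at $\bar s$.* When all fees equal $\bar s$, G makes a monopoly offer at every ISP. Let $n^+$ be the largest share that such offers can give one ISP. It is attained by giving that ISP the monopoly offer with the largest fraction $d^+$, and the others the one with the lowest level.

The ISPs' payoffs at this profile sum to at most $\varphi(n^+)+2$, because $\varphi(n)\le2n$ for $n\le\frac12$. So some ISP $j$ expects $T\le\frac23\max\{\varphi(n^+),6\}$ there.

If $\varphi(n^+)>6$, then $d^+>0$. Let $j$ undercut to $\bar s-\eta$, which is feasible for small $\eta>0$ because $\bar s>s_0$. Against rivals at $\bar s$, the reply just described and the envelope theorem give

$$\Pi(\bar s)+\eta d^+(n^+-o(1))\le\pi_G\le\Pi(\bar s)+n_j\,\eta\,(d^++o(1)).$$

Hence $n_j\ge n^+-o(1)$, and $u_j\ge\theta\varphi(n^+)$.

With (10), we have $\theta T\le\frac23u_j$ whether or not $\varphi(n^+)>6$. Then $u_j=Y+\theta T\le\frac14u_j+\frac23u_j$, a contradiction.

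*Step 4: the outcome.* We have shown that $\Psi(\bar s)\ge\mu-K\sqrt\mu$. By Lemma 1, $\pi_G\ge\Pi(\bar s)\ge\mu-K\sqrt\mu$. By Lemma 2, an ISP $k$ with the lowest fee has $W_k\ge\omega(\bar s)\ge\mu-K\sqrt\mu$.

By (8) and $W_k-W_i\le\mu$, we have $n_i(W_k-W_i)\le\sqrt{3\mu}$ for every $i$. The theorem follows with $C_N=K+2N$. ∎
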